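# Stabilizability via a quantum projection filter: admissible reference states and a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential quantum projection filter is built on a reference state, and it is defined only while it remains in the corresponding exponential family. We ask when a feedback of this filter can globally stabilize an eigenstate of a quantum non-demolition (QND) measurement without driving the filter out of the family. For angular momentum systems with at least four levels, a Hölder continuous feedback can do so if and only if the reference state makes the filter blind to the control and the target eigenvalue is closest to zero. For generic reference states no continuous feedback can. For blind reference states we solve the problem for irreducible single-channel QND systems whose free Hamiltonian is a function of the measured observable. Eigenvalues closest to the mean of the spectrum are stabilized by a smooth feedback. If there are at least three distinct eigenvalues, any other one can be stabilized by a feedback with modulus of continuity $\omega$ if and only if $\int_0^1\omega(r)^2\,dr/r=\infty$. If there are only two, feedback can at most double the probability of the target, starting from the maximally mixed state.

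**Key words.** stochastic stability, quantum projection filter, quantum feedback, square-Dini condition

## 1. Introduction

A continuously observed quantum system is described by a conditional state which solves a stochastic master equation [2, 4]. Under a QND measurement this state collapses onto a random eigenspace of the measurement operator [5]. Feedback is used to select the eigenspace. For angular momentum systems, global stabilization was proved in [15], exponential stabilization in [11], and robustness with respect to the initial state and the parameters in [12]. We refer to [14] for a recent review.

These controllers propagate a full density matrix, which is expensive in real time. Filters that keep only the populations were proposed in [6] and analyzed in [10, 13]. The filter of [10] contains a control-dependent term, whose role is to remove the equilibria other than the target. Controllers based on averages of the record were proposed in [7] for extremal eigenspaces. They are supported there by simulations and by an ergodic argument involving the mean of the spectrum.

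Projection filters [18] give a systematic way of reducing the dimension. The exponential projection filter of [8, 16] evolves on a family $\mathcal M$ of states generated by a reference state $\bar\rho_0$. Amini, Mason and Ramadan [1] placed it in a feedback loop. They stated that, for any reference state with nonzero populations, the filter remains in $\mathcal M$, and that a large class of $\mathcal C^1$ feedbacks stabilizes any chosen eigenstate.

In this paper we ask for which reference states, which targets and how regular a feedback these two properties can hold together. We call $\bar\rho_0$ *blind* if the control term disappears from the projected equation. The maximally mixed state is blind, and so is the reference state simulated in [1]. We call an eigenvalue *central* if no other one is closer to the mean of the spectrum.

For angular momentum systems with $N\ge4$ levels, a Hölder feedback with both properties exists exactly when the reference state is blind and the target is central. In particular, the stabilization theorems of [1] do not hold as stated (see Section 7). The obstruction for non-central targets is a matter of regularity, and we locate it exactly. For blind reference states of general irreducible QND systems with at least three measurement outcomes, a modulus of continuity $\omega$ allows stabilization of such a target if and only if
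$$\int_0^1\frac{\omega(r)^2}{r}\,dr=\infty .$$
Thus a filter with no control term can prepare every eigenspace, using only the time and the integrated record. We give an explicit feedback which does this without knowledge of the Hamiltonians. We also bound the mean error from above and below, and the bounds have matching form near the threshold.

The threshold has a simple origin. A constant control mixes the system, so that the record points toward the central eigenvalue. The feedback must therefore vanish at some wrong eigenstate, which the filter approaches exponentially fast. A weak control $u$ causes jumps at a rate of order $u^2$, as in the Zeno regime studied in [3]. The expected number of jumps is then governed by $\int\omega(e^{-t})^2dt$. Our proofs also use the alternation of mixing and capture from [15], the change of measure from [5], and the perturbed test function method [9].

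The paper is organized as follows. Section 2 presents the model and Section 3 the projection filter. The main results are stated in Section 4. Section 5 proves the obstructions, and Section 6 constructs the feedbacks. Section 7 revisits the four-level example of [1], and Section 8 concludes. The estimates used throughout are proved in the appendices.

**Notation.** We write $\mathcal S_N$ for the set of $N\times N$ density matrices, $\mu(\rho)$ for the smallest eigenvalue of $\rho$, and $e_k$ for the canonical vectors of $\mathbb R^m$. The letters $c,C$ denote positive constants which may change from line to line. The drift of an Itô process is the coefficient of $dt$ in its differential.

## 2. Problem description

Let $L=\sum_{k=0}^{m-1}\lambda_kA_k$ be the spectral decomposition of a Hermitian $N\times N$ matrix, with $\lambda_0>\dots>\lambda_{m-1}$ and $m\geq2$. Under homodyne detection with efficiency $\eta\in(0,1]$, the state and the record satisfy
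$$
\begin{aligned}
d\rho_t&=-i[H_0+u_tH_1,\rho_t]dt-\tfrac12[L,[L,\rho_t]]dt+\sqrt\eta\,\big(L\rho_t+\rho_tL-2\operatorname{Tr}(L\rho_t)\rho_t\big)dW_t,\\
dY_t&=dW_t+2\sqrt\eta\operatorname{Tr}(L\rho_t)dt .
\end{aligned}\tag{2.1}
$$
The control $u_t$ is bounded and progressively measurable for the filtration $(\mathcal F_t)$ of $Y$. We make two standing assumptions on the Hermitian matrices $H_0$ and $H_1$.

**S1:** $H_0=\sum_kh_kA_k$ with $h_k\in\mathbb R$.

**S2:** Every matrix commuting with both $L$ and $H_1$ is a multiple of the identity.

Both hold for the *angular momentum system*, where $m=N=2J+1$, $L=J_z$, $H_0=\omega_0J_z$ and $H_1=J_y$. In that case $\lambda_k=J-k$, and $J_y$ is tridiagonal with zero diagonal and $(J_y)_{k,k-1}=ic_k$, $c_k>0$.

We use the standard construction of (2.1), see [2]. Let $\mathbb P'$ be the measure under which $Y$ is a Wiener process, and let
$$
d\check\rho_t=-i[H_0+u_tH_1,\check\rho_t]dt-\tfrac12[L,[L,\check\rho_t]]dt+\sqrt\eta\,(L\check\rho_t+\check\rho_tL)dY_t,\qquad\check\rho_0=\rho_0 .\tag{2.2}
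$$
Then $\rho_t=\check\rho_t/\operatorname{Tr}\check\rho_t$, and the physical measure $\mathbb P$ has density $\operatorname{Tr}\check\rho_t>0$ with respect to $\mathbb P'$ on $\mathcal F_t$. The map $\rho_0\mapsto\check\rho_t$ is linear and positive. It preserves positive definiteness, since $\check\rho_t\ge S_t\rho_0S_t^\dagger$ for the invertible solution of $dS=(-iH_0-iuH_1-L^2/2)S\,dt+\sqrt\eta LS\,dY$, $S_0=I$.

We set
$$p_k(t)=\operatorname{Tr}(\rho_tA_k),\qquad y_t=\frac{Y_t}{2\sqrt\eta},\qquad w_t=\frac{y_t}{t},\qquad\bar\lambda=\frac{\operatorname{Tr}L}{N}.$$
We denote by $\mathbb P_k$ the measure under which $Y_t-2\sqrt\eta\lambda_kt$ is a Wiener process. The target is $A_n$, and $\Delta=\min_{k\ne n}|\lambda_k-\lambda_n|$. It is *central* if $|\lambda_n-\bar\lambda|\le|\lambda_k-\bar\lambda|$ for all $k$. Note that $p_n(t)\to1$ implies $w_t\to\lambda_n$ almost surely.

We will use the exponential inequality [17]: a continuous martingale with $d\langle M\rangle_t\le C\,dt$ satisfies
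$$\mathbb P\big(|M_t-M_0|\ge b_0+bt\text{ for some }t\ge0\big)\le2e^{-2b_0b/C}\qquad(b_0,b>0).\tag{2.3}$$

## 3. Quantum projection filter

Fix $\bar\rho_0\in\mathcal S_N$ with $\bar p_k:=\operatorname{Tr}(\bar\rho_0A_k)>0$ for all $k$. For $\theta\in\mathbb R^m$, let $\check\rho_\theta=\sum_{j,k}e^{(\theta_j+\theta_k)/2}A_j\bar\rho_0A_k$, and let $\mathcal M$ be the family of the normalized states $\rho_\theta=\check\rho_\theta/\operatorname{Tr}\check\rho_\theta$. The projection filter [1, eq. (3.8)] is
$$
d\theta_k=\frac{\operatorname{Tr}(i\check\rho_\theta[H_0+uH_1,A_k])}{\operatorname{Tr}(\check\rho_\theta A_k)}dt-2\eta\lambda_k^2dt+2\sqrt\eta\lambda_kdY_t .\tag{3.1}
$$

It is convenient to work with amplitudes. Put
$$\check x_k=\sqrt{\bar p_k}\,e^{\theta_k/2},\qquad x=\frac{\check x}{\|\check x\|},\qquad\Sigma_{jk}=\frac{A_j\bar\rho_0A_k}{\sqrt{\bar p_j\bar p_k}},\qquad K_{kj}=\operatorname{Im}\operatorname{Tr}(H_1\Sigma_{jk}).$$
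Then $\rho_\theta=\sum x_jx_k\Sigma_{jk}$ and $x_k^2=\operatorname{Tr}(\rho_\theta A_k)$. We identify $\mathcal M$ with the set of unit vectors with positive entries, and $\operatorname{clos}(\mathcal M)$ with the set of those with nonnegative entries.

The matrix $K$ is real and skew-symmetric, and $\operatorname{Tr}(i\check\rho_\theta[H_1,A_k])=2\check x_k(K\check x)_k$. Hence (3.1) becomes
$$d\check x_k=\big(u(K\check x)_k-\tfrac\eta2\lambda_k^2\check x_k\big)dt+\sqrt\eta\lambda_k\check x_kdY_t .\tag{3.2}$$
The filter leaves $\mathcal M$, and $\theta$ blows up, when a coordinate of $\check x$ reaches zero. For a fixed $j$, the ratios $\xi_k=x_k/x_j$ satisfy
$$
d\xi_k=u\big((K\xi)_k-\xi_k(K\xi)_j\big)dt-\tfrac\eta2(\lambda_k-\lambda_j)^2\xi_kdt+\sqrt\eta(\lambda_k-\lambda_j)\xi_k\big(dY_t-2\sqrt\eta\lambda_jdt\big).\tag{3.3}
$$

**Definition 3.1.** The reference state is *blind* if $K=0$. A *feedback* is a continuous function $u:\operatorname{clos}(\mathcal M)\to\mathbb R$ which is locally Lipschitz on $\mathcal M$. It is applied as $u_t=u(x(t))$.

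Every reference state commuting with $L$ is blind. For the angular momentum system, $K$ is tridiagonal and
$$K_{k,k-1}=c_k\operatorname{Re}(\bar\rho_0)_{k-1,k}\big/\sqrt{\bar p_{k-1}\bar p_k}.$$
A blind filter is an explicit function of $(t,y_t)$:
$$
\begin{aligned}
\log\frac{x_k(t)}{x_j(t)}-\log\frac{x_k(0)}{x_j(0)}&=-\eta t\big[(\lambda_k-w_t)^2-(\lambda_j-w_t)^2\big]\\
&=2\eta(\lambda_k-\lambda_j)(y_t-\lambda_jt)-\eta(\lambda_k-\lambda_j)^2t .
\end{aligned}\tag{3.4}
$$
By (2.2), the quantities $\sqrt{p_k}$ evolve in the same way on any time interval where $u=0$.

**Lemma 3.2.** *Suppose that, under the feedback $u$, the filter almost surely stays in $\mathcal M$ from every initial point. Then*
$$u(x)(Kx)_k\ge0\qquad\text{whenever }x\in\operatorname{clos}(\mathcal M)\text{ and }x_k=0 .\tag{3.5}$$

*Proof.* Since $K$ is skew-symmetric, $dx_k=u(Kx)_kdt+x_k(b_k\,dt+b_k'\,dY_t)$ with $b_k,b_k'$ bounded. If (3.5) fails at $x^*$, the drift of $x_k$ under $\mathbb P'$ is at most $-c$ in a ball around $x^*$. The exit time $\tau$ from this ball then satisfies $c\,\mathbb E'(\tau\wedge1)\le x_k(0)$. The right-hand side tends to zero as $x(0)\to x^*$. The left-hand side stays bounded below, because the coefficients are bounded. This is a contradiction. ∎

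If $K_{kj}\ne0$, the constant feedback $u=-K_{kj}$ violates (3.5) at $e_j$. The blind reference states are therefore exactly those for which the filter stays in $\mathcal M$ under every feedback.

## 4. Stabilizability within the exponential family

**Definition 4.1.** A feedback *stabilizes* $A_n$ if, for every $x(0)\in\mathcal M$ and every positive definite $\rho_0$, almost surely the filter stays in $\mathcal M$ and $p_n(t)\to1$. It *exponentially stabilizes* $A_n$ if, in addition, the set $\{p_n=x_n=1\}$ is stable in probability and, for all $x(0)\in\mathcal M$ and all $\rho_0\in\mathcal S_N$,
$$\limsup_{t\to\infty}\frac1t\log\big(2-p_n(t)-x_n(t)^2\big)\le-2\eta\Delta^2\quad\text{a.s.}\tag{4.1}$$

When $A_n$ has rank one, (4.1) gives a sample Lyapunov exponent of at most $-\eta\Delta^2$ for the Bures distance.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes only at $0$. We write $u\in\mathcal C^\omega$ if $|u(x)-u(x')|\le C\omega(\|x-x'\|)$ on $\operatorname{clos}(\mathcal M)$. Define
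$$\Omega(t)=\int_0^t\omega(e^{-s})^2ds,\qquad\Gamma(t)=\int_1^t\min\{\omega(e^{-s})^2,s^{-1}\}\,ds .$$
The modulus is *square-Dini* if $\Omega(\infty)=\int_0^1\omega(r)^2dr/r$ is finite.

This is equivalent to $\Gamma(\infty)<\infty$. Indeed, a nonincreasing integrable function is $o(1/s)$, so that in this case the minimum is eventually its first argument.

Hölder moduli are square-Dini. The modulus equal to $(\log\frac1r)^{-b}$ near zero is square-Dini exactly when $b>1/2$. Since $\|x-x'\|^2\le\|\rho_\theta-\rho_{\theta'}\|_1\le C\|x-x'\|$, the class of square-Dini feedbacks is unchanged if distances are measured between density matrices.

**Theorem 4.2.** *Consider the angular momentum system with $N\ge4$ and any reference state.*

1. *Let $\omega$ be square-Dini. Some feedback in $\mathcal C^\omega$ stabilizes $A_n$ if and only if $\bar\rho_0$ is blind and $|J-n|\le1/2$.*
2. *If $\omega$ is not square-Dini and $\bar\rho_0$ is blind, every $A_n$ is exponentially stabilized by a feedback in $\mathcal C^\omega$.*
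3. *If $\operatorname{Re}(\bar\rho_0)_{k-1,k}\ne0$ for $k=1,\dots,N-1$, no feedback stabilizes any $A_n$.*

**Theorem 4.3.** *Assume **S1** and **S2**, and let $\bar\rho_0$ be blind.*

1. *A central target is exponentially stabilized by a smooth feedback.*
2. *If the target is not central and $m\ge3$, some feedback in $\mathcal C^\omega$ stabilizes it if and only if $\omega$ is not square-Dini. The stabilization can then be made exponential.*
3. *If the target is not central and $m=2$, no feedback stabilizes it. From $\rho_0=I/N$, every feedback gives $\mathbb P(p_n(t)\to1)\le2\operatorname{Tr}(A_n)/N$.*

Without control, the probability in item 3 equals $\operatorname{Tr}(A_n)/N$.

We obtain item 2 from bounds on the mean error
$$\mathcal E(t)=\mathbb E\sup_{s\ge t}\big(1-p_n(s)\big),$$
which tends to zero if and only if $p_n\to1$ almost surely. Proposition 5.2 shows that every feedback in $\mathcal C^\omega$ has $\mathcal E(t)\ge ce^{-C\Omega(t)}$. Proposition 6.3 gives one with $\mathcal E(t)\le Ce^{-c\Gamma(t)}$. When $\omega(e^{-s})^2=O(1/s)$, the two bounds agree up to the constants.

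Items 1 and 3 of Theorem 4.3 are Propositions 6.2 and 5.3. Theorem 4.2 follows from Theorem 4.3 and Proposition 5.1, since $\bar\lambda=0$ for the angular momentum system and smooth functions belong to every $\mathcal C^\omega$.

## 5. Obstructions to stabilization

### 5.1. Reference states that are not blind

Consider the angular momentum system with $K\ne0$. Let $\mathcal I$ be a maximal interval of at least two indices such that $K_{k-1,k}\neq0$ whenever $k-1,k\in\mathcal I$.

**Proposition 5.1.** *Let $N\ge4$. If $\mathcal I$ contains every index other than $n$, no feedback stabilizes $A_n$. Otherwise, no feedback with a square-Dini modulus stabilizes $A_n$.*

*Proof.* Suppose that $u$ stabilizes $A_n$, so that (3.5) holds. In each case we choose an index $j\ne n$ and show that the system can be trapped near $A_j$. We use the ratios $\xi_k=x_k/x_j$ and set $r=\sum_{k\ne j}\xi_k$. All estimates are made for $r\le1$.

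*Case 1: $\mathcal I$ contains every index other than $n$.* Replacing $(L,Y)$ by $(-L,-Y)$ and reversing the indices if necessary, we may assume $n\ge2$. Then $\{0,1,2\}\subset\mathcal I$, so $K_{10}K_{12}\neq0$. We will choose $j\in\{0,1\}$ with $u(e_j)=0$, and a positive function $S$ of $\xi$ which tends to zero with $r$, such that under $\mathbb P$
$$r\le CS,\qquad\text{the drift of }S\text{ is at most }\big(-\tfrac\eta2+C|u|+C(1-p_j)\big)S .\tag{5.1}$$
In (3.3) we have $dY_t-2\sqrt\eta\lambda_jdt=dW_t+O(1-p_j)dt$.

If $K_{10}K_{12}<0$, take $j=1$. The entries $K_{01}$ and $K_{21}$ have opposite signs, so (3.5) at $e_1$ gives $u(e_1)=0$. Let
$$S=|K_{21}|\xi_0+|K_{01}|\xi_2+\sum_{k\ge3}\xi_k .$$
The terms of order zero in $\xi$ cancel in the drift of $S$, and (5.1) follows from (3.3).

If $K_{10}K_{12}>0$, take $j=0$. Condition (3.5) at $e_0$ gives $u(e_0)K_{10}\ge0$. Applied with $k=2$ on the arc between $e_0$ and $e_1$, it gives $u(e_0)K_{21}\ge0$ in the limit. Hence $u(e_0)=0$. Let
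$$S=\sqrt s,\qquad s=\kappa\xi_1^2+\sum_{k\ge2}\xi_k,\qquad\kappa=\frac{K_{12}}{2K_{10}}>0 .$$
The control contributes $u\big((2\kappa K_{10}+K_{21})\xi_1+O(s)\big)=O(|u|s)$ to the drift of $s$. The rest of this drift is at most $C(1-p_0)s$. The diffusion coefficient of $s$ is $-\sqrt\eta\,(2\kappa\xi_1^2+\sum_{k\ge2}k\xi_k)$, which has absolute value at least $2\sqrt\eta\,s$. Itô's formula gives (5.1).

In both situations let $b=1-j$ and set
$$\varphi=\xi_b/K_{bj},\qquad\Theta=\operatorname{Tr}(\rho\,i[H_1,A_j]).$$
Then $d\varphi=(u+O(r))dt+O(r)dW_t$. The process $\Theta$ is bounded and has bounded coefficients, and $p_j$ has drift $u\Theta$. Consequently $1-p_j+\varphi\Theta$ has drift $O(r)$.

Choose $\delta\le1/2$ so small that the factor multiplying $S$ in (5.1) is at most $-\eta/4$ on $\{1-p_j+S<\delta\}$. For $\Lambda$ large, the function
$$V=1-p_j+\varphi\Theta+\Lambda S$$
has nonpositive drift on this set and satisfies $V\ge1-p_j+S$ there. Start from a positive definite $\rho_0$ and a point $x(0)\in\mathcal M$ with $V(0)\le\delta/2$. With probability at least $1/2$ the set is never left, and then $p_j\ge1/2$ forever. This is a contradiction.

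*Case 2: some $j\ne n$ lies outside $\mathcal I$, and $u\in\mathcal C^\omega$ with $\omega$ square-Dini.* Choose $b,b'\in\mathcal I$ with $K_{bb'}>0$, and let $x$ vanish on $\mathcal I$. Apply (3.5) with $k=b$ at the normalization of $x+\delta e_{b'}$, and with $k=b'$ at the normalization of $x+\delta e_b$. Letting $\delta\to0$ gives $u(x)=0$. Therefore
$$|u|\le C\omega(s),\qquad s:=\sum_{k\in\mathcal I}\xi_k .$$

Let $q=\sum_{k\ne j}\xi_k^2$. Since $K$ does not couple $\mathcal I$ to its complement, (3.3) shows that under $\mathbb P_j$ the drifts of $s$, $r$ and $q$ are at most
$$(-\tfrac\eta2+C|u|)s,\qquad-\tfrac\eta2r+C|u|,\qquad C|u|r,$$
respectively. Let $\sigma$ be the first time at which $s\ge\delta e^{-\eta t/4}$ or $q\ge1/N$. Before $\sigma$ we have $r\le1$ and $|u_t|\le\varepsilon(t):=C\omega(\delta e^{-\eta t/4})$. The square-Dini condition gives
$$\varepsilon(0)+\int_0^\infty\varepsilon^2\longrightarrow0\qquad\text{as }\delta\to0 .$$
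For small $\delta$, and suitable constants $C',C''$ independent of $\delta$, the processes
$$e^{\eta t/4}s\qquad\text{and}\qquad q+C'\varepsilon(t)r+C''\int_t^\infty\varepsilon^2$$
are nonnegative $\mathbb P_j$-supermartingales up to $\sigma$. Taking first $\delta$ small and then $x(0)$ close to $e_j$, we obtain $\mathbb P_j(\sigma=\infty)\ge1/2$. By Lemma A.1,
$$\mathbb E\,p_j(T)\ge\tfrac12p_j(0)-C_0\Big(\varepsilon(0)+\int_0^\infty\varepsilon^2\Big)\qquad\text{for all }T .$$
The right-hand side is positive for small $\delta$, which is a contradiction. ∎

### 5.2. Blind reference states and non-central targets

From now on we work with a general system satisfying **S1** and **S2**. We use the constant $a=1/(2N)$ and the exit times $\sigma_k$ defined in Appendix A. For a blind filter, (3.4) and the choice of $\beta$ in that appendix give
$$\frac{x_j(t)}{x_k(t)}\le Ce^{-ct}\,\frac{x_j(0)}{x_k(0)}\qquad\text{for }j\ne k,\ t\le\sigma_k .\tag{5.2}$$

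**Proposition 5.2.** *Let $\bar\rho_0$ be blind, let the target be non-central, and let $u\in\mathcal C^\omega$ be a feedback. For every $x(0)\in\mathcal M$ and every positive definite $\rho_0$, there are $c,C>0$ such that*
$$\mathcal E(t)\ge c\,e^{-C\Omega(t)}\qquad\text{for all }t\ge0 .$$
*In particular, if $\omega$ is square-Dini, convergence fails with positive probability from each of these initial conditions.*

*Proof.* By symmetry we may assume $\lambda_n>\bar\lambda$. Put $k=n+1$. Since the target is not central, $(\lambda_n+\lambda_k)/2>\bar\lambda$.

*Case 1: $v:=u(e_k)\ne0$.* Choose
$$\max\{\bar\lambda,\lambda_k\}<b_1<b_2<(\lambda_n+\lambda_k)/2 .$$
By Lemma B.1 there is a Hermitian $X$ with $\mathcal L_vX=\bar\lambda I-L$. Then
$$d\big(y_t+\operatorname{Tr}(\rho_tX)\big)=\big(\bar\lambda+(u_t-v)\operatorname{Tr}(\rho_t\,i[H_1,X])\big)dt+dM_t,\qquad d\langle M\rangle_t\le C\,dt .\tag{5.3}$$
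By (3.4), $x(t)\to e_k$ as $t\to\infty$, uniformly over $w_t\in[b_1,b_2]$. So for $T$ large, the drift in (5.3) is at most $b_1$ whenever $t\ge T$ and $w_t\in[b_1,b_2]$.

Consider the event on which $w_T<b_1$ and $|M_t-M_T|\le(b_2-b_1)t/4$ for all $t\ge T$. It has positive probability for large $T$, by (2.3) and the equivalence of $\mathbb P$ and $\mathbb P'$ on $\mathcal F_T$. Suppose that on this event $w$ first reaches $b_2$ at a time $t>T$. Let $s\in(T,t)$ be the last earlier time with $w_s=b_1$. Integrating (5.3) over $[s,t]$ gives
$$(b_2-b_1)t\le2\|X\|+M_t-M_s\le2\|X\|+(b_2-b_1)t/2,$$
which is impossible for large $T$. Thus $\limsup w_t\le b_2<\lambda_n$ with positive probability, and $\mathcal E(t)$ is bounded below by a positive constant.

*Case 2: $u(e_k)=0$.* First start from $\rho_0=A_k/\operatorname{Tr}A_k$ and from a point with $\|x(0)-e_k\|\le\delta$. By (5.2),
$$|u_t|\le\varepsilon(t):=C\omega(C\delta e^{-ct})\qquad\text{for }t<\sigma_k .$$
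For small $\delta$ we have $\varepsilon(0)\le\delta_0$ and $\int_0^t\varepsilon^2\le C\Omega(t)$. Lemma A.2 gives $\mathbb E\,p_k(t)\ge ce^{-C\Omega(t)}$, uniformly in such $x(0)$.

Now take general initial data. By (3.4), for large $T$ the event $\|x(T)-e_k\|\le\delta$ has positive probability. Moreover, $\rho_T\ge\mu(\rho_T)A_k/\operatorname{Tr}A_k$ with $\mu(\rho_T)>0$. For a fixed initial value of the filter, $\mathbb E\,p_k(t)=\mathbb E'\operatorname{Tr}(\check\rho_tA_k)$ is a positive linear function of the initial state. The Markov property at $T$ therefore gives
$$\mathcal E(t)\ge\mathbb E\,p_k(T+t)\ge c\,\mathbb E\big(\mu(\rho_T)\mathbf 1_{\{\|x(T)-e_k\|\le\delta\}}\big)e^{-C\Omega(t)} .\qquad∎$$

Every feedback has a modulus, and $\Omega(t)=o(t)$. Hence, in this setting, no feedback makes $\mathcal E(t)$ decay exponentially.

### 5.3. Measurements with two outcomes

For $m=2$, the target is non-central exactly when $d:=N-2\operatorname{Tr}A_n>0$.

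**Proposition 5.3.** *Let $\bar\rho_0$ be blind, $m=2$ and $d>0$. For every feedback, every $x(0)\in\mathcal M$ and every $\rho_0\in\mathcal S_N$,*
$$\mathbb P(p_n(t)\to1)\le1-d\,\mu(\rho_0).$$

*Proof.* By symmetry take $n=0$. Let $z=(2\eta\Delta)^{-1}\log(x_0/x_1)$. By (3.4),
$$z_t=z_0+y_t-\tfrac12(\lambda_0+\lambda_1)t,$$
and $u_t=f(z_t)$ with $f$ bounded and continuous. Put $Q=\frac\Delta2(A_0-A_1)$. For $D>|z_0|$, consider the problem for a Hermitian matrix function $h$,
$$\tfrac1{8\eta}h''+\tfrac12(Qh'+h'Q)+\mathcal L_{f(z)}h=0,\qquad h(-D)=I,\quad h(D)=0 .$$

The process $z_t$ has bounded drift and constant nonzero diffusion coefficient, so it leaves $(-D,D)$ almost surely. By (B.1), $\operatorname{Tr}(\rho_th(z_t))$ is a martingale up to the exit time, for every solution of the differential equation and every starting point. It follows that the problem with zero boundary values has only the zero solution. The problem above therefore has a solution, and $\operatorname{Tr}(\rho_0h(z_0))$ is the probability of exiting at $-D$. In particular $0\le h\le I$.

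Let $q=\operatorname{Tr}h$. Since $\mathcal L_vh$ is traceless, the quantity $q'/(8\eta)+\operatorname{Tr}(Qh)$ is constant. At $-D$ we have $q'\le0$, so this constant is at most $\operatorname{Tr}Q=-\Delta d/2$. Using $\operatorname{Tr}(Qh)\ge-\Delta q/2$, we get
$$q'\le4\eta\Delta(q-d).$$
As $q(D)=0$, this yields $q(z_0)\ge d\,(1-e^{-4\eta\Delta(D-z_0)})$.

Letting $D\to\infty$, we obtain $\mathbb P(\inf_tz_t=-\infty)\ge d\,\mu(\rho_0)$. On the other hand, $p_0\to1$ implies $z_t\to+\infty$. ∎

## 6. Feedback design for blind reference states

In this section $\bar\rho_0$ is blind. For $s\ge1$, let $\mathcal U_s$ be the set of pairs $(\rho,x)$ such that $1-\operatorname{Tr}(\rho A_n)\le e^{-s}$ and $1-x_n^2\le e^{-s}$. The constant $\delta_0$ is that of Lemma A.2.

**Lemma 6.1.** *Let $u$ be a feedback vanishing on $\{x_n\ge1/2\}$, and let $s\geq1$. The following hold with constants depending only on the system.*

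1. *Suppose that $p_n(0)\ge a$, $x_n(0)\ge e^{-s}$ and $|u_t|\le\varepsilon\le\delta_0$ for all $t$. With probability at least $e^{-C(1+\varepsilon^2s)}$, the pair $(\rho_t,x(t))$ lies in $\mathcal U_s$ at time $Cs$, and $p_n\to1$.*
2. *If the initial pair lies in $\mathcal U_s$, then $\mathbb E\sup_t(2-p_n(t)-x_n(t)^2)\le Ce^{-s/2}$.*
3. *The estimate (4.1) holds almost surely on $\{p_n\to1\}$.*

*Proof.* (1) Let $T=C's$. By Lemma A.2, the event $\{\sigma_n>T,\ p_n(T)\ge a/8\}$ has probability at least $e^{-C(1+\varepsilon^2s)}$. On this event, restart the clock at $T$ and let $\sigma_n'$ be the new exit time.

If $C'$ is large, two applications of (5.2) give $x_k/x_n\le e^{-c(t-T)}/m$ for $k\ne n$ from time $T$ until the new exit. Thus $x_n\ge1/2$ and $u=0$ during this period. Lemma A.1, with zero control bound, shows that $\sigma_n'=\infty$ with conditional probability at least $p_n(T)/2\ge a/16$. On that event (5.2) also applies to $\sqrt{p_k/p_n}$. Both families of ratios then decay exponentially from bounded values, which proves the claim.

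(2) Under $\mathbb P_n$, the process $x_n^{-2}-1$ is a positive martingale starting below $2e^{-s}$. Let $\sigma$ be the first time it reaches $e^{-s/2}$. Then $\mathbb P_n(\sigma<\infty)\le2e^{-s/2}$, and $u=0$ before $\sigma$. Lemma A.1 gives $\mathbb P(\sigma<\infty)\le3e^{-s/2}$.

The process $1-p_n(t\wedge\sigma)$ is a nonnegative martingale starting below $e^{-s}$. It therefore exceeds $e^{-s/2}$ with probability at most $e^{-s/2}$. These bounds imply the claim.

(3) On this event $w_t\to\lambda_n$, so (3.4) gives $t^{-1}\log(x_k/x_n)\to-\eta(\lambda_k-\lambda_n)^2$. The control thus vanishes after some time. From then on the same formula governs $\sqrt{p_k/p_n}$. ∎

To prove that such a feedback is exponentially stabilizing, it is therefore enough to show that $p_n\to1$ almost surely from all initial conditions.

### 6.1. Central targets

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and equal to $0$ on $[1/2,1]$.

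**Proposition 6.2.** *If $A_n$ is central and $0<\alpha\le\delta_0$, the feedback $u(x)=\alpha\chi(x_n)$ exponentially stabilizes $A_n$.*

*Proof.* *Step 1: almost surely, $x_n$ does not remain below $1/4$ after some time.* On the event that it does, $u=\alpha$ eventually. By (5.3) with $v=\alpha$,
$$\zeta_t:=y_t-\bar\lambda t=M_t+O(1),$$
and in particular $\zeta_t=o(t)$.

The increments of $\zeta$ over unit intervals differ from those of $W/(2\sqrt\eta)$ by a bounded amount. Hence $\zeta$ is unbounded and $M$ does not converge. A continuous martingale that does not converge has upper limit $+\infty$ and lower limit $-\infty$ [17], and so the same holds for $\zeta$. By (3.4),
$$\log\frac{x_k}{x_n}=\text{const}+2\eta(\lambda_k-\lambda_n)\zeta_t-\eta t\big[(\lambda_k-\bar\lambda)^2-(\lambda_n-\bar\lambda)^2\big].$$
The bracket is nonnegative, and it vanishes for at most one $k\ne n$. Therefore $\limsup x_n=1$, a contradiction.

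*Step 2: $\mathbb P(p_n\to1)\ge c$, uniformly over $\rho_0\in\mathcal S_N$ and $x_n(0)\in[1/4,1/2]$.* Choose $k\ne n$ with $x_k(0)\ge x_n(0)/\sqrt m$, and let $\pm$ be the sign of $\lambda_k-\lambda_n$.

By Lemma B.1, the bounded process $\operatorname{Tr}(\rho_tZ(\alpha))$ has drift at most $-a\alpha^2$ while $u=\alpha$ and $p_n\le a$. So there is a constant $T$ with the following property. Given $\mathcal F_1$, with probability at least $3/4$, either $p_n\ge a$ or $u\ne\alpha$ at some time in $[1,T]$.

Choose $D$ such that $\sup_{[1,T]}|y_t-y_1|\le D$ with conditional probability at least $3/4$. By (3.4), choose $D'$ such that $x_n(t)<1/4$ whenever $t\le T$ and $\pm y_t\ge D'$.

Since $|y_1-W_1/(2\sqrt\eta)|\le\|L\|$, the event
$$\pm y_1\in[D+D',\,D+D'+2\|L\|+1]$$
has probability bounded below. Given this event, with probability at least $1/2$ we have $p_n\geq a$ at some time in $[1,T]$, while $|y_t|$ stays bounded by a constant on $[1,T]$. At the first such time, $x_n$ is bounded below by a constant. Lemma 6.1(1) now applies.

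*Step 3: conclusion.* Apply Step 2 at the first visit of $x_n$ to $[1/4,1/2]$ after each integer time. By Lévy's zero-one law, almost surely on $\{p_n\not\to1\}$ these visits eventually cease. By Step 1, we then have $x_n>1/2$ after some integer time $T$.

Let $E_t=\{x_n>1/2\text{ on }[T,t]\}$. For $k\ne n$, Lemma A.1 and (3.4) give
$$\mathbb E\big(p_k(t)\mathbf 1_{E_t}\mid\mathcal F_T\big)\le\mathbb P_k(E_t\mid\mathcal F_T)\longrightarrow0 .$$
On $\bigcap_tE_t$, the process $p_k$ coincides after $T$ with a bounded martingale. It therefore converges, and its limit is zero. Hence $\{p_n\not\to1\}$ is a null event. ∎

### 6.2. Arbitrary targets

Let $\gamma_0(s)=\min\{\omega(e^{-s}),s^{-1/2}\}$. For a smooth probability density $\psi$ supported in $[1,2]$, put $\gamma(s)=\int\gamma_0(rs)\psi(r)dr$. Then $\gamma$ is smooth and
$$\gamma_0(2s)\le\gamma(s)\le\gamma_0(s),\qquad|\gamma^{(i)}(s)|\le Cs^{-i}\gamma_0(s)\quad(i=1,2).\tag{6.1}$$
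Let $g$ be smooth, with $0\le g(s)\le s$, $g=0$ on $[0,1]$ and $g(s)=s$ for $s\ge2$. Define
$$\ell(x)=1+\sum_k\log\frac1{x_k},\qquad u(x)=g\Big(\log\frac1{x_n}\Big)\frac{\gamma(\ell(x))}{\ell(x)},\tag{6.2}$$
with $u=0$ on the boundary of $\mathcal M$. This function vanishes on $\{x_n\ge1/2\}$.

**Proposition 6.3.** *Let $m\ge3$ and suppose that $\omega$ is not square-Dini. The feedback (6.2) belongs to $\mathcal C^\omega$ and exponentially stabilizes $A_n$. For each $x(0)\in\mathcal M$ there are $c,C>0$ such that*
$$\mathcal E(t)\le Ce^{-c\Gamma(t)}\qquad\text{for all }t\geq1\text{ and all }\rho_0\in\mathcal S_N .$$

*Proof.* *Step 1: regularity.* Regard (6.2) as a function on $(0,1]^m$. By (6.1), $|u|\le\gamma_0(\ell)$, and the first and second derivatives of $u$ in the variables $\log(1/x_k)$ are $O(\gamma_0(\ell)/\ell)$. Writing $\underline x=\min_kx_k$, we obtain
$$|u(x)|\le\omega(\underline x),\qquad\|\nabla u(x)\|\le C\omega(\underline x)/\underline x .$$
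Let $r=\|x-x'\|$. If $\min\{\underline x,\underline x'\}\le r$, then $|u(x)-u(x')|\le2\omega(2r)\le4\omega(r)$. Otherwise, concavity of $\omega$ bounds the gradient by $C\omega(r)/r$ on the segment from $x$ to $x'$. Hence $u\in\mathcal C^\omega$.

*Step 2: the control along trajectories.* By (3.4), $\log(1/x_k(t))$ is a smooth function of $(t,y_t)$ with bounded first and second derivatives. Uniformly in $t$ and $y_t$,
$$\log\frac1{x_k(t)}=\eta tD_k(w_t)+O(1),\qquad D_k(w)=(\lambda_k-w)^2-\min_j(\lambda_j-w)^2 .\tag{6.3}$$
No real number is equidistant from three distinct ones. Since $m\ge3$, the function $\sum_kD_k$ is therefore positive. It also tends to infinity with $|w|$, so it is bounded below by a positive constant.

Put $w_*=\|L\|+1$. For $t$ larger than a constant $T_*$, we have $\ell\ge ct$ for all values of $w_t$, and $\ell\le C_1t$ if $|w_t|\le w_*$, where $C_1\ge1$. Writing $u_t=U(t,y_t)$, we conclude that
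$$|U|\le Ct^{-1/2},\qquad|\partial_tU|+|\partial_yU|+|\partial_y^2U|\le Ct^{-3/2}\qquad(t\ge T_*).\tag{6.4}$$
We enlarge $T_*$ below when necessary.

*Step 3: a Lyapunov function.* Let $\phi(s)=s^2/(1+s^2)$ and $\tilde\phi(s)=s\phi'(s)=2s^2/(1+s^2)^2$. With $Z$ and $B_k$ from Lemma B.1, consider the bounded matrix function
$$X(t,y)=\Lambda Z(U)+\sum_k\phi\Big(\frac yt-\lambda_k\Big)(A_k+UB_k).$$
By (B.1), (B.2) and (6.4), the drift of $\operatorname{Tr}(\rho_tX(t,y_t))$ is at most
$$\Lambda U^2\Big(p_n-\frac{\operatorname{Tr}A_n}N\Big)+C_2U^2-\frac1t\sum_kp_k\tilde\phi(w_t-\lambda_k)+Ct^{-3/2},$$
where $C_2$ does not depend on $\Lambda$. Take $\Lambda=(C_2+1)/a$. On $\{p_n\le a\}$, the first two terms then add up to at most $-U^2$.

Suppose in addition that $|w_t|\le w_*$, and put $b=2C_1$. There are two possibilities.

- If $|w_t-\lambda_k|\le\Delta/4$ for some $k\ne n$, then $D_n(w_t)\ge\Delta^2/2$. By (6.1)–(6.3), $U\ge c\gamma_0(bt)$.
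- Otherwise $\sum_{k\ne n}p_k\tilde\phi(w_t-\lambda_k)\ge c$, and we use $1/t\ge\gamma_0(bt)^2$.

In both cases the drift is at most $-c\gamma_0(bt)^2+Ct^{-3/2}$.

For $T\ge T_*$, let $\tau$ be the first time $t\ge T$ at which $p_n\ge a$ or $|w_t|\ge w_*$. Since $X$ is bounded,
$$\mathbb E\Big(\int_T^\tau\gamma_0(bt)^2dt\,\Big|\,\mathcal F_T\Big)\le C .$$
We have $\Gamma(rt)\le\Gamma(t)+\log r$ for $r\ge1$. The integral above is therefore at least $(\Gamma(\tau)-\Gamma(T)-\log b)/b$, and
$$\mathbb E\big(\Gamma(\tau)-\Gamma(T)\mid\mathcal F_T\big)\le C_3 .\tag{6.5}$$

*Step 4: iteration.* Suppose that $|w_\tau|<w_*$. Then $p_n(\tau)\ge a$ and $x_n(\tau)\ge e^{-C_1\tau}$. After time $\tau$, the control is bounded by $\varepsilon=C\tau^{-1/2}\le\delta_0$. Apply Lemma 6.1(1) with $s=C_1\tau$, noting that $\varepsilon^2s$ is a constant. With conditional probability bounded below, the pair lies in $\mathcal U_\tau$ at time $C_4\tau$.

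Fix $T_0\ge T_*$. Let $\nu$ be the first time $t\ge T_0$ at which the pair lies in $\mathcal U_{T_0}$ or $|w_t|\ge w_*$. Since $\Gamma(\infty)=\infty$, we can define times $T_i$ by
$$\Gamma(T_{i+1})=\Gamma(T_i)+2C_3+\log C_4 .$$
By (6.5), Markov's inequality and the preceding paragraph, $\mathbb P(\nu\le T_{i+1}\mid\mathcal F_{T_i})\ge c$. Hence
$$\mathbb P(\nu>t)\le Ce^{-c(\Gamma(t)-\Gamma(T_0))}.$$
By (2.3), the probability that $|w_t|\ge w_*$ for some $t\ge T_0$ is at most $2e^{-cT_0}$. Together with Lemma 6.1(2), this gives
$$\mathcal E(t)\le Ce^{-c(\Gamma(t)-\Gamma(T_0))}+Ce^{-cT_0}.$$
For large $t$ choose $T_0=\Gamma(t)$, so that $\Gamma(T_0)\le\log\Gamma(t)$. This proves the stated bound. In particular $p_n\to1$ almost surely, and Lemma 6.1 completes the proof. ∎

The proof needs (6.1) only up to multiplicative constants. For the critical modulus $(\log\frac1r)^{-1/2}$ we may therefore take $\gamma(s)=s^{-1/2}$.

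**Corollary 6.4.** *Assume **S1** and **S2**, let $m\ge3$, and let $\bar\rho_0$ be blind. For every $n$, the feedback*
$$u(x)=g\Big(\log\frac1{x_n}\Big)\Big(1+\sum_k\log\frac1{x_k}\Big)^{-3/2}\tag{6.6}$$
*exponentially stabilizes $A_n$, with $\mathcal E(t)\le Ct^{-c}$. If the target is not central and $\rho_0$ is positive definite, no feedback with modulus $(\log\frac1r)^{-1/2}$ makes $\mathcal E(t)$ decay faster than every power of $t$.*

## 7. A four-level example

Section 6 of [1] considers the angular momentum system with $N=4$ and
$$\bar\rho_0=\begin{pmatrix}0.2&0&0&0.1i\\0&0.2&-0.1i&0\\0&0.1i&0.3&0\\-0.1i&0&0&0.3\end{pmatrix}.$$
The entries adjacent to the diagonal have zero real part, so this state is blind. The target $A_0$ has eigenvalue $3/2$ and is not central.

The feedback $u=10(1-x_0^2)^5$ used there is smooth and satisfies hypotheses A1 and A2 of [1]. By Proposition 5.2, it fails with positive probability from every positive definite initial state. This contradicts [1, Theorem 4.4].

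The same argument applies to $u=\|\xi\|^2/(1+\|\xi\|^2)$, where $\xi=(e^{(\theta_k-\theta_0)/2})_{k\ge1}$, since this is a smooth function of $x$ on $\operatorname{clos}(\mathcal M)$. This contradicts [1, Theorem 5.1]. Failure with positive probability is, of course, compatible with the convergence of individual simulated trajectories.

The argument in [1] transfers the analysis of [12], on the ground that the populations of the projection filter and of the full estimate obey the same equation. That equation is not closed, because it involves $\operatorname{Tr}(i[J_y,\rho_\theta]A_k)$. In this example that term vanishes identically on $\mathcal M$.

With the same filter, Proposition 6.2 stabilizes $A_1$ and $A_2$ by smooth feedbacks. The feedback (6.6) stabilizes any of the four eigenstates, with a sample Lyapunov exponent of at most $-\eta$.

## 8. Conclusion

For angular momentum systems with at least four levels, we have determined when a square-Dini feedback can stabilize an eigenstate while keeping the projection filter in its exponential family. For blind reference states we have solved the problem for all systems satisfying **S1** and **S2**. With at least three outcomes, the square-Dini condition is the exact boundary for non-central targets.

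Several questions remain open. When $K\neq0$, equation (3.2) can be continued by letting amplitudes change sign, as the coordinates of [1, Section 5] allow. The continued filter leaves $\mathcal M$, and Proposition 5.1 says nothing about it. We have not decided the second case of that proposition for moduli that are not square-Dini. Finally, our two bounds on $\mathcal E(t)$ need not match when $s\,\omega(e^{-s})^2$ is unbounded.

## Appendix A. Estimates for weak controls

The two lemmas below hold for any bounded control adapted to the record. They can therefore also be applied conditionally on the past.

**Lemma A.1.** *There is a constant $C_0$, depending only on the system, with the following property. Let $\varepsilon\ge0$ be a nonincreasing function, and let $\sigma$ be a stopping time such that $|u_t|\le\varepsilon(t)$ for $t<\sigma$. For every $k$, every $T<\infty$ and every $E\in\mathcal F_T$ contained in $\{\sigma\ge T\}$,*
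$$\big|\mathbb E(p_k(T)\mathbf 1_E)-p_k(0)\mathbb P_k(E)\big|\le C_0\Big(\varepsilon(0)+\int_0^T\varepsilon(t)^2dt\Big).$$

*Proof.* Replacing $u_t$ by $u_t\mathbf 1_{\{t<\sigma\}}$ does not change $\check\rho_T$ on $E$. We may thus assume $|u_t|\le\varepsilon(t)$ for all $t$. Put $\check\rho^{jk}=A_j\check\rho A_k$ and
$$\nu_{jk}=i(h_j-h_k)+\tfrac12(\lambda_j-\lambda_k)^2,\qquad G^{jk}_{s,t}=e^{\sqrt\eta(\lambda_j+\lambda_k)(Y_t-Y_s)-\frac\eta2(\lambda_j+\lambda_k)^2(t-s)} .$$
Variation of constants in (2.2) gives
$$\check\rho^{jk}_t=e^{-\nu_{jk}t}G^{jk}_{0,t}\,\check\rho_0^{jk}-i\int_0^te^{-\nu_{jk}(t-s)}G^{jk}_{s,t}\,u_sA_j[H_1,\check\rho_s]A_k\,ds .\tag{A.1}$$
Under $\mathbb P'$, the variable $G^{jk}_{s,t}$ has mean one and is independent of $\mathcal F_s$. Also $\mathbb E'\|\check\rho_s\|_1=1$. For $j\ne k$ it follows that
$$\mathbb E'\|\check\rho_t^{jk}\|_1\le e^{-ct}+C\int_0^te^{-c(t-s)}\varepsilon(s)ds .\tag{A.2}$$

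Now take $j=k$ in (A.1), take the trace, multiply by $\mathbf 1_E$ and take the expectation under $\mathbb P'$. The variable $G^{kk}_{0,T}$ is the density of $\mathbb P_k$ on $\mathcal F_T$. The quantity $\operatorname{Tr}(A_k[H_1,\check\rho_s])$ involves only off-diagonal blocks of $\check\rho_s$. The difference to be estimated is therefore at most
$$C\sum_{j\ne k}\int_0^T\varepsilon(t)\,\mathbb E'\|\check\rho_t^{jk}\|_1\,dt .$$
Inserting (A.2) and using $\varepsilon(t)\le\varepsilon(s)$ for $s\le t$ proves the lemma. ∎

Let $a=1/(2N)$ and $\beta=\frac14\min_{j\ne k}|\lambda_j-\lambda_k|$. By (2.3), we can fix $R$ such that, for every $k$,
$$\mathbb P_k\big(|y_t-\lambda_kt|<R+\beta t/2\text{ for all }t\big)\ge\tfrac12 .$$
Define
$$\sigma_k=\inf\{t\geq0:|y_t-\lambda_kt|\ge R+\beta t\}.$$

**Lemma A.2.** *There is $\delta_0>0$, depending only on the system, with the following property. Suppose that $p_k(0)\ge a$ and that $|u_t|\le\varepsilon(t)$ for $t<\sigma_k$, where $\varepsilon$ is nonincreasing and $\varepsilon(0)\le\delta_0$. Then, for every $T$,*
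$$\mathbb P\big(\sigma_k>T,\ p_k(T)\ge a/8\big)\ge(a/8)^{1+\delta_0^{-1}\int_0^T\varepsilon^2}.$$

*Proof.* Divide $[0,T]$ into consecutive intervals $[t_i,t_{i+1}]$ on which $\int\varepsilon^2=\delta_0$, followed by a last interval on which $\int\varepsilon^2\le\delta_0$. All intervals but the last have length at least $1/\delta_0$. Let
$$E_i=\big\{|y_t-y_{t_i}-\lambda_k(t-t_i)|<R+\beta(t-t_i)/2\text{ on }[t_i,t_{i+1}]\big\}.$$
If $\delta_0\le\beta/(2R)$, then $E_0\cap\dots\cap E_i\subset\{\sigma_k>t_{i+1}\}$.

Condition on $\mathcal F_{t_i}$, on the event where $E_0,\dots,E_{i-1}$ occur and $p_k(t_i)\ge a$. For small $\delta_0$, Lemma A.1 gives
$$\mathbb E\big(p_k(t_{i+1})\mathbf 1_{E_i}\big)\ge a/2-2C_0\delta_0\ge a/4 .\tag{A.3}$$

If the interval is not the last one, then $\mathbb P_j(E_i)\to0$ as $\delta_0\to0$, uniformly in $i$ and in $j\ne k$. Applying Lemma A.1 to these indices $j$, we get
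$$\mathbb E\big((1-p_k(t_{i+1}))\mathbf 1_{E_i}\big)\le a/16$$
for small $\delta_0$. Combined with (A.3), this shows that $E_i\cap\{p_k(t_{i+1})\ge1/2\}$ has conditional probability at least $a/8$.

On the last interval, (A.3) alone shows that $E_i\cap\{p_k(T)\ge a/8\}$ has conditional probability at least $a/8$. Multiplying these bounds proves the lemma. ∎

## Appendix B. Itô formula and Poisson equations

For $v\in\mathbb R$ and a Hermitian matrix $X$, let
$$\mathcal L_vX=i[H_0+vH_1,X]-\tfrac12[L,[L,X]].$$
This matrix is Hermitian and traceless. If $X(t,y)$ is a Hermitian matrix function of class $\mathcal C^{1,2}$, Itô's formula and (2.1) show that $\operatorname{Tr}(\rho_tX(t,y_t))$ has drift
$$\operatorname{Tr}\Big(\rho_t\Big[\partial_tX+\tfrac1{8\eta}\partial_y^2X+\tfrac12\big(L\,\partial_yX+\partial_yX\,L\big)+\mathcal L_{u_t}X\Big]\Big).\tag{B.1}$$

**Lemma B.1.** *For $v\ne0$, the map $\mathcal L_v$ is a bijection of the space of traceless Hermitian matrices. Moreover, there are a smooth Hermitian matrix function $Z$ on $\mathbb R$ and Hermitian matrices $B_k$ such that, for all $v\in\mathbb R$,*
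$$\mathcal L_vZ(v)=v^2\Big(A_n-\frac{\operatorname{Tr}A_n}NI\Big),\qquad\mathcal L_v(A_k+vB_k)=v^2\,i[H_1,B_k].\tag{B.2}$$

*Proof.* In the Hilbert–Schmidt norm,
$$\operatorname{Tr}(X\mathcal L_vX)=-\tfrac12\|[L,X]\|^2 .$$
If $\mathcal L_vX=0$, then $X$ commutes with $L$. It then commutes with $H_0$ by **S1**, and hence with $H_1$. By **S2**, a traceless such $X$ is zero. This proves bijectivity.

We claim that $v^2\mathcal L_v^{-1}$ is bounded near $v=0$. Otherwise there are $v_i\to0$ and traceless Hermitian $X_i$ of norm one with $\mathcal L_{v_i}X_i=o(v_i^2)$. The identity above gives $[L,X_i]=o(v_i)$. By **S1**, $\|\mathcal L_0X\|\le C\|[L,X]\|$, and therefore
$$iv_i[H_1,X_i]=\mathcal L_{v_i}X_i-\mathcal L_0X_i=o(v_i).$$
A limit point of $(X_i)$ is then a nonzero traceless matrix commuting with $L$ and $H_1$, contradicting **S2**.

Thus $v^2\mathcal L_v^{-1}$ is a rational function of $v$ without real poles. Applying it to $A_n-(\operatorname{Tr}A_n/N)I$ defines $Z$.

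Finally, $\mathcal L_0$ multiplies each off-diagonal block $A_jXA_l$ by a nonzero number, and $i[H_1,A_k]$ has only off-diagonal blocks. We can therefore solve $\mathcal L_0B_k=-i[H_1,A_k]$ with $B_k$ Hermitian. Since $\mathcal L_0A_k=0$, the second identity in (B.2) follows. ∎

## References

[1] N. H. Amini, P. Mason, and I. Ramadan, *Feedback stabilization via a quantum projection filter*, arXiv:2405.07379, 2024. Statement numbers refer to the arXiv version.

[2] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case*, Springer, 2009.

[3] M. Bauer, D. Bernard, and A. Tilloy, *Computing the rates of measurement-induced quantum jumps*, J. Phys. A, 48 (2015), 25FT02.

[4] V. P. Belavkin, *Quantum stochastic calculus and quantum nonlinear filtering*, J. Multivariate Anal., 42 (1992), pp. 171–201.

[5] T. Benoist and C. Pellegrini, *Large time behavior and convergence rate for quantum filters under standard non demolition conditions*, Comm. Math. Phys., 331 (2014), pp. 703–723.

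[6] G. Cardona, A. Sarlette, and P. Rouchon, *Exponential stabilization of quantum systems under continuous non-demolition measurements*, Automatica, 112 (2020), 108719.

[7] L. Franceschetti and F. Ticozzi, *Quantum feedback cooling without state filtering*, arXiv:2603.06370, 2026.

[8] Q. Gao, G. Zhang, and I. R. Petersen, *An exponential quantum projection filter for open quantum systems*, Automatica, 99 (2019), pp. 59–68.

[9] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[10] W. Liang and N. H. Amini, *Model robustness for feedback stabilization of open quantum systems*, arXiv:2205.01961, 2022.

[11] W. Liang, N. H. Amini, and P. Mason, *On exponential stabilization of $N$-level quantum angular momentum systems*, SIAM J. Control Optim., 57 (2019), pp. 3939–3960.

[12] W. Liang, N. H. Amini, and P. Mason, *Robust feedback stabilization of $N$-level quantum spin systems*, SIAM J. Control Optim., 59 (2021), pp. 669–692.

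[13] W. Liang and D. Dong, *Stabilization of time-varying perturbed quantum systems via reduced filters*, arXiv:2511.07949, 2025.

[14] W. Liang, J. Zhang, G. Guo, and D. Dong, *Measurement-based feedback of open quantum systems: A control-theoretic review and tutorial*, arXiv:2609.06111, 2026.

[15] M. Mirrahimi and R. van Handel, *Stabilizing feedback controls for quantum systems*, SIAM J. Control Optim., 46 (2007), pp. 445–467.

[16] I. Ramadan, N. H. Amini, and P. Mason, *Exact solution and projection filters for open quantum systems subject to imperfect measurements*, arXiv:2311.15015, 2023.

[17] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[18] R. van Handel and H. Mabuchi, *Quantum projection filter for a highly nonlinear model in cavity QED*, J. Opt. B, 7 (2005), pp. S226–S236.
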